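# FedNRT: Unbiased Federated Learning with Neuron-wise Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedNLR, each client chooses a learning rate for every neuron from its own activations. The main theorem of that work claims an $O(1/\sqrt T)$ convergence rate after $T$ rounds. We show that this claim is false and determine the exact error that remains, which we call *rate bias*. For any fixed assignment of rates, its worst-case value is given by a semidefinite program. We then propose FedNRT, which keeps the local training of FedNLR and aggregates by Neuron-wise Residual Tracking. FedNRT converges for arbitrary time-varying client rates, without bounded gradients or client state. Its bound does not depend on the layer widths or on the ratio $\kappa$ between the largest and smallest rate. This improves the leading round complexity of the recent FedMIX-P analysis by a factor $\kappa^2$. When the objective is flat along the fast neurons, the same run also converges in a stronger rate-weighted norm, for which optimally tuned FedAvg can need order $\kappa$ times as many rounds.

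**Keywords:** Federated Learning; Neuron-wise Learning Rates; Nonconvex Optimization; Lower Bounds

## 1 Introduction

Federated learning (FL) trains one model on data held by many clients [11]. When their distributions differ, local training moves the model in conflicting directions [6]. FedNLR [12] addresses this at the level of neurons. A client trains quickly the neurons that its data activate and slowly the others. Theorem 3 of [12] states that, under smoothness, bounded variance and bounded gradients, the average squared gradient of FedNLR is $O(1/\sqrt T)$. The stated bound depends on the layer widths and rate ratios, and grows quadratically with the number of local steps.

Client-specific rates are known to bias aggregation [8, 13, 14]. Existing remedies either divide the rates out or bring them to a common value. The first choice can lose the benefit of the rates. The second makes the guarantee deteriorate with their range.

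In this paper, we first determine what can be guaranteed for FedNLR itself. Different neurons weight the clients differently, so the averaged update need not be the gradient of any objective. The error can then be far larger than an analysis of fixed points suggests.

We next change the aggregation so that the rates act only on a velocity shared by all clients. In this position they can speed up a neuron, but they cannot create bias or worsen the tuned bound. Our contributions are:

- We give a softmax-regression counterexample to Theorem 3 of [12], and replace that theorem by upper and lower bounds whose limits agree exactly (Theorems 1 and 3).
- We prove that FedNRT has error at most $32\sqrt{L\Delta V/T}+257L\Delta/T$, under weaker assumptions than [12]. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $V$ the gradient variance of one round. Under a flatness condition, a bound of the same order holds in a rate-weighted norm (Theorem 4).
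- We prove that training with shared rates and training with uniform rates can each need order $\kappa$ times as many rounds as FedNRT, whatever base learning rate they use (Theorem 2).

## 2 Related Work

FedNova [13] shows that unequal scalar weights on clients lead to a reweighted objective, and bounds the resulting error. For coordinate-wise rates, two kinds of remedy have been studied.

**Correction-based Methods.** Wang et al. [14] compute the biased fixed point of locally preconditioned training on quadratics. Their local correction multiplies each update by the inverse preconditioner, and their global correction rescales the result at the server. They prove nonconvex convergence of the local correction for deterministic client optimizers. The inverse-rate weighting in FedNRT, and the harmonic mean that results from it, come from their work.

**Sharing-based Methods.** Mime [5] gives all clients the same optimizer state. FedPAC [9] aligns preconditioners in every round, with constants that depend on their spectral bounds. The closest result to ours is FedMIX-P [8], which mixes local and shared preconditioners. That paper gives a nonstationary fixed point and an upper estimate of the bias. It obtains a leading term of order $\kappa\sqrt{L\Delta V/T}$ by sending the weight of the local preconditioner to zero.

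We keep the local rates at full strength and remove the factor $\kappa$. Several of our tools are borrowed. The exponentially distributed step and Lemma 2 are from Zhang and Cutkosky [16], and related random times appear in [4]. Combining a direct step with momentum follows [10]. Coordinate-wise inertia and adaptive friction appear in [15, 7]. Obtaining a worst-case instance from a semidefinite dual follows performance estimation [3].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** We minimize $F=\frac1K\sum_{k=1}^K F_k$ over $K\ge2$ equally weighted clients, as in the proof of [12]. Round $t$ samples a uniform set $\mathcal S_t$ of $S$ clients, each of which takes $E$ local steps. Let $\Delta=F(\mathbf w_1)-\inf F$ and $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$. We measure progress by

$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|^2,\qquad \mathcal G_T^\Pi=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_t)\|_\Pi^2 .$$

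An overline denotes an average over the $K$ clients. For example, $\overline{pz}=\frac1K\sum_kp_kz_k$.

**Basics of FedNLR.** Layer $l$ has width $n_l$ and a prescribed ratio $\mu_l\ge1$. A client computes the mean activation $h_m$ of each neuron of this layer at the global model. It assigns neuron $m$ a multiplier proportional to $\mu_l^{(h_m-h_{\min})/(h_{\max}-h_{\min})}$. Following Section 7.3 of [12], the multipliers of a layer have mean one. If all activations coincide, all multipliers are one. They therefore lie between

$$a_l=\frac{n_l}{1+\mu_l(n_l-1)}\qquad\text{and}\qquad b_l=\frac{\mu_ln_l}{\mu_l+n_l-1}.$$

Let $P_k$ be the diagonal matrix of multipliers of client $k$ in the current round. Starting from $\mathbf w_{k,0}=\mathbf w_t$, the client uses stochastic gradients $\nabla f_k$ to compute

$$\mathbf w_{k,e+1}=\mathbf w_{k,e}-\eta P_k\nabla f_k(\mathbf w_{k,e}),\qquad 0\le e<E. \tag{1}$$

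FedNLR then sets $\mathbf w_{t+1}=\frac1S\sum_{k\in\mathcal S_t}\mathbf w_{k,E}$.

Our upper bounds allow any rule that determines all $P_k$ from the history before $\mathcal S_t$ is drawn, with multipliers in $[a,b]\subset(0,\infty)$. For the activation rule, take $a=\min_l a_l$ and $b=\max_l b_l$. We write $\kappa=b/a$ and $\rho=(b-a)/(b+a)$.

## 4 Rate Bias

The *profile* of a neuron is the vector $p\in[a,b]^K$ of multipliers that the clients assign to it. The limiting error is determined by the profiles as follows.

**Definition 1.** *A certificate for a set $\mathcal P$ of profiles is a pair $\lambda,\nu\in\mathbb R_{\ge0}^K$ such that*

$$\bar z^{\,2}\le\overline{\lambda z}\cdot\overline{pz}+\overline{\nu z^2}\qquad\text{for all }z\in\mathbb R^K,\ p\in\mathcal P. \tag{2}$$

*The rate bias $\theta(\mathcal P)$ is the infimum of $\bar\nu$ over all certificates.*

The rate bias is zero exactly when every profile is constant across clients. In that case $\lambda_k=1/a$, $\nu=0$ is a certificate. Otherwise some $p$ admits $z\in[-1,1]^K$ with $\overline{pz}=0$ and $\bar z\neq0$, and (2) forces $\bar\nu\ge\bar z^{\,2}$.

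**Theorem 1.** *Suppose the multipliers are fixed in time, their profiles form the set $\mathcal P$, and each neuron has at least $K$ parameters. Fix $S,E$ and $L,M,\eta_0,\epsilon>0$. There are convex, nonnegative, $L$-smooth objectives with $\|\nabla F_k\|\le M$ on which FedNLR with exact gradients satisfies*

$$\mathcal G_T\ge(1-\epsilon)\,\theta(\mathcal P)M^2\qquad\text{for all }T\text{ and all }\eta\le\eta_0/\sqrt T.$$

*Proof.* Condition (2) is one linear matrix inequality for each of the finitely many profiles. It is strictly feasible when $\lambda_k=1$ and all $\nu_k$ are large. By semidefinite duality, the following maximum is attained:

$$\theta(\mathcal P)=\max_{X^p\succeq0}\Big\{\frac1{K^2}\sum_p\mathbf 1^\top X^p\mathbf 1:\ \sum_pX^p_{kk}\le1,\ \ \sum_p(X^pp)_k\le0\ \text{ for all }k\Big\}.$$

Write each optimal $X^p$ as the Gram matrix of $K$ vectors in the parameter space of one neuron with profile $p$. Concatenating them, with zeros elsewhere, gives vectors $\mathbf z_1,\dots,\mathbf z_K$ with $\|\bar{\mathbf z}\|^2=\theta(\mathcal P)$ and

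$$\|\mathbf z_k\|\le1,\qquad\Big\langle\mathbf z_k,\sum_jP_j\mathbf z_j\Big\rangle\le0\qquad\text{for all }k. \tag{3}$$

Set $D=\eta_0EbM$ and $R=D(1+\sqrt{K/\epsilon})$, and define

$$F_k(\mathbf w)=\psi\big(\langle\mathbf z_k,\mathbf w-\mathbf w_1\rangle+R\big),\qquad\psi(y)=\int_{-\infty}^y\min\{M,(M+Ls)_+\}\,ds .$$

These objectives have the stated properties. Moreover, $\nabla F_k=M\mathbf z_k$ wherever the argument of $\psi$ is nonnegative.

Consider an auxiliary run with the same sampled clients and constant gradients $M\mathbf z_k$. In this run, $y_{k,t}=\langle\mathbf z_k,\mathbf w_t-\mathbf w_1\rangle$ has independent increments of magnitude at most $D/\sqrt T$. Their means are nonnegative by (3). Kolmogorov's inequality and a union bound give

$$\Pr\Big(\min_{k,\,t\le T}y_{k,t}<D-R\Big)\le\frac{KD^2}{(R-D)^2}=\epsilon .$$

Every local model is within distance $D$ of the current global model. Outside the event above, induction therefore shows that the two runs coincide and that $\|\nabla F(\mathbf w_t)\|^2=M^2\|\bar{\mathbf z}\|^2$ for all $t\le T$. □

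The activation rule itself produces badly biased profiles.

**Corollary 1.** *Take a ReLU network whose input dimension and widths are at least three, and any layer $l$. For a suitable $K$, the conclusion of Theorem 1 holds under the activation rule, with $\theta(\mathcal P)$ replaced by $\rho_l^2$, where*

$$\rho_l=\frac{b_l-a_l}{b_l+a_l}=\frac{(n_l-1)(\mu_l^2-1)}{(n_l-1)(\mu_l^2+1)+2\mu_l}.$$

*Proof.* Choose integers $j,K$ with $0<q:=j/K\le b_l/(a_l+b_l)$. Give client $k$ the input $(k,j+\frac12,\dots,j+\frac12)$. In every layer, let neuron 1 copy the first input and all other neurons copy the second. Neuron 1 of layer $l$ then has multiplier $a_l$ on clients $k\le j$ and $b_l$ on the others.

Let $\mathbf e$ be the direction $(0,1,-1,0,\dots)/\sqrt2$ in the incoming weights of that neuron. Moving along $\mathbf e$ changes no activation, and hence no multiplier. Put $\mathbf z_k=\mathbf e$ for $k\le j$ and $\mathbf z_k=-\frac{qa_l}{(1-q)b_l}\mathbf e$ otherwise. These vectors satisfy (3), so the construction in Theorem 1 applies, and all its updates are parallel to $\mathbf e$. Finally, $\|\bar{\mathbf z}\|=q(1-a_l/b_l)$ tends to $\rho_l$ as $q\to b_l/(a_l+b_l)$. □

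For width 512, the rule recommended in [12] gives $\mu_l>3.7$, so $\rho_l^2>0.74$. The objectives above are smoothed hinge functions of the parameters. Convergence also fails for the ordinary cross-entropy loss.

**Example 1.** Consider three-class softmax regression with scalar input $x$, logits $x\mathbf w\in\mathbb R^3$ and ratio $\mu=2$. Start at $\mathbf w_1=\frac{\ln2}{2}(1,-1,-1)$, with two clients.

| Client | Input | Class counts | Prediction | Multipliers | Gradient |
|---|---|---|---|---|---|
| 1 | $+1$ | $(50,1,49)$ | $(\frac12,\frac14,\frac14)$ | $(\frac32,\frac34,\frac34)$ | $(0,0.24,-0.24)$ |
| 2 | $-1$ | $(20,25,55)$ | $(\frac15,\frac25,\frac25)$ | $(\frac35,\frac65,\frac65)$ | $(0,-0.15,0.15)$ |

The scaled gradients are $\pm(0,0.18,-0.18)$ and cancel. With $S=2$, $E=1$ and full batches, FedNLR never moves, whatever $\eta$ is. Yet $\nabla F(\mathbf w_1)=(0,0.045,-0.045)$.

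The losses are globally smooth with bounded gradients, so this contradicts Theorem 3 of [12]. The cancellation persists if the multipliers are normalized to sum to one, as in the appendix of [12]. The faulty step is inequality (31) there. It replaces $\nabla F$ by $\nabla F_k$ inside an average whose weights depend on $k$.

**Example 2.** Fixed points can greatly understate the bias. Let two clients use multipliers proportional to $(1+\delta,1-\delta,1/n)$ and $(1-\delta,1+\delta,1/n)$, where $0<\delta<1$.

If $\sum_kP_k\nabla F_k=0$, then $|\partial_iF|\le\frac\delta2|\partial_iF_1-\partial_iF_2|$ in every coordinate. Hence $\|\nabla F\|^2\le\delta^2M^2$ at such a point. On the other hand, the two vectors $(\frac\delta2\mp1,\frac\delta2\pm1,\delta\sqrt{n/2})$ satisfy (3) after normalization, and give

$$\theta\ge\frac{(n+1)\delta^2}{4+(n+1)\delta^2}.$$

Taking $n=\delta^{-3}$ and $\delta\to0$ makes every such fixed point nearly stationary, while $\theta\to1$.

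The bias disappears if all clients share their multipliers, or if all multipliers equal one. Both choices can be costly.

**Theorem 2.** *Fix $L,\Delta,\sigma,S,E$ and $0<\varepsilon\le\min\{L\Delta/(16\kappa),\ \sigma^2/(2SE)\}$. For each task below, there is a convex $L$-smooth quadratic problem with two neurons, identical clients, initial gap $\Delta$ and gradient variance $\sigma^2$ on which every $\eta$ requires*

$$T\ge\frac{\kappa L\Delta\sigma^2}{20SE\varepsilon^2}. \tag{4}$$

*(a) Reaching $\mathcal G_T<\varepsilon$ by FedNLR with shared multipliers $(a,b)$.*

*(b) Reaching $\mathcal G_T^\Pi<\varepsilon$ for $\Pi=\operatorname{diag}(\kappa,1)$ by FedAvg, that is, with multipliers $(1,1)$.*

*Proof.* Let $(p_1,p_2)$ be the multipliers. Set $\pi=1$ in (a) and $\pi=\kappa$ in (b), so that $\pi p_2/p_1=\kappa$ in both cases. Take

$$F_k(y,z)=\tfrac\ell2y^2+\tfrac L2z^2,\qquad\ell=\frac{\varepsilon}{\pi\Delta}.$$

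Start at $(\sqrt{2\Delta/\ell},0)$, and add independent $\mathcal N(0,\sigma^2)$ noise to the second gradient coordinate. With $n=(t-1)E$ and $x=L\eta p_2$, the contribution of round $t$ to the error is

$$2\varepsilon(1-\ell\eta p_1)^{2n}+\frac{x^2\sigma^2}{S}\sum_{i=0}^{n-1}(1-x)^{2i}.$$

Suppose its average over $t\le T$ is below $\varepsilon$. Then $T\ge2$. If $\ell\eta p_1ET\le1/4$, Bernoulli's inequality makes the first term at least $\varepsilon$ in every round. Hence

$$x>\frac{\kappa L\Delta}{4\varepsilon ET},\qquad\text{and in particular }xET>4 .$$

If $x\ge1$, the second term averages at least $\sigma^2/(2S)\ge\varepsilon$. So $x<1$, and the second term is at least $x\sigma^2(1-e^{-2xn})/(2S)$. At least half the rounds have $t-1\ge T/4$, and thus $xn\ge1$. It follows that $\varepsilon>x\sigma^2/(5S)$, which gives (4). □

## 5 Methodology

Rate bias arises because each client multiplies its own gradient by its own rates. FedNRT makes the rates multiply a common vector $\mathbf u_t$ instead. The server uses $a\mathbf u_t$ as a prediction of the normalized local update. Each client returns its residual, weighted by its inverse rates:

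$$\mathbf r_{t,k}=P_k^{-1}\Big(\frac{\mathbf w_t-\mathbf w_{k,E}}{\eta E}-a\mathbf u_t\Big). \tag{5}$$

The server averages these residuals into $\mathbf r_t$. It draws an independent $s_t\sim\mathrm{Exp}(1)$ and, with step size $\tau$ and $\beta=L\tau$, sets

$$\mathbf u_{t+1}=\mathbf u_t+\beta\mathbf r_t,\qquad\mathbf w_{t+1}=\mathbf w_t-\tau(\mathbf r_t+s_t\mathbf u_{t+1}). \tag{6}$$

**Algorithm 1: FedNRT**

```
Input: rounds T, local steps E, step sizes η and τ, β = Lτ, lower bound a
1  Choose w_1 and set u_1 = 0
2  for t = 1, ..., T do
3      Sample S clients and send them (w_t, u_t)
4      for each sampled client k in parallel do
5          Compute P_k as in FedNLR
6          Run the E local steps (1)
7          Upload the residual (5)
8      end
9      Average the residuals and apply (6)
10 end
```

Clients keep no state and upload one vector, while the server broadcasts two.

To see the effect of the rates, let $H_t=(\frac1K\sum_kP_k^{-1})^{-1}$ be their harmonic mean. If gradients and multipliers are constant, with $H_t=H$, then

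$$\mathbb E\mathbf u_{t+1}=(I-\beta aH^{-1})\,\mathbb E\mathbf u_t+\beta\nabla F .$$

For $0<\beta\le1$, the expected step converges to $-(\tau/a)H\nabla F$. A neuron with a persistent gradient thus moves at a speed proportional to its harmonic mean rate, along the gradient of the correct objective.

## 6 Theoretical Analysis

**Assumption 1 (Smoothness).** *Each $F_k$ is $L$-smooth and bounded below.*

**Assumption 2 (Bounded Variance).** *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

Only (7) below needs each $F_k$ to be bounded below, as nonnegative losses are. The other bounds need this only for $F$. We first give the correct guarantee for unmodified FedNLR.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\|\nabla F_k\|\le M$, and let all profiles in all rounds belong to $\mathcal P$. Put $W=\frac32M^2+\frac{M\sigma}{\sqrt E}+\frac{\sigma^2}{SE}$. For any certificate $(\lambda,\nu)$, write $F_\lambda=\frac1K\sum_k\lambda_kF_k$. For every $\eta>0$, FedNLR satisfies*

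$$\mathcal G_T\le\bar\nu M^2+\frac{F_\lambda(\mathbf w_1)-\inf F_\lambda}{\eta ET}+\bar\lambda L\eta Eb^2W. \tag{7}$$

*In particular, the choice $\eta Eb=\sqrt{\Delta/(LWT)}$ gives*

$$\mathcal G_T\le\rho^2M^2+8\sqrt{L\Delta W/T}. \tag{8}$$

For $\eta=\eta_0/\sqrt T$, (7) gives $\limsup_T\mathcal G_T\le\theta(\mathcal P)M^2$. In the setting of Theorem 1, the supremum of this limit over all instances is therefore exactly $\theta(\mathcal P)M^2$. Corollary 1 shows that the constant $\rho^2$ in (8) is sharp for the activation rule whenever a widest layer has the largest ratio.

For FedNRT, we replace bounded gradients by a weaker condition, which they imply with $\zeta=M$.

**Assumption 3 (Bounded Heterogeneity).** *For all $\mathbf w$, $\frac1K\sum_k\|\nabla F_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$.*

Define

$$V=\frac{\sigma^2}{SE}+\frac{K-S}{S(K-1)}\zeta^2,\qquad Z=\zeta^2+\frac{\sigma^2}E,\qquad\chi=128\kappa(Lb\eta E)^2 .$$

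**Theorem 4.** *Let Assumptions 1–3 hold, and run FedNRT with $\tau\le1/(32L)$ and $\chi\le1$. Put*

$$\mathcal R=\frac{8\Delta}{\tau T}+32L\tau V+\chi Z .$$

*(i) For arbitrary time-varying multipliers, $\mathcal G_T\le\mathcal R$.*

*(ii) Suppose a fixed diagonal matrix $\Pi\succeq I$ and a constant $c\ge1$ satisfy $\Pi\preceq H_t/a\preceq c\Pi$ in every round, and*

$$\|\nabla F(\mathbf w)-\nabla F(\mathbf w')\|_{\Pi^3}\le L\|\mathbf w-\mathbf w'\|_{\Pi^{-1}}\qquad\text{for all }\mathbf w,\mathbf w'. \tag{9}$$

*Then also $\mathcal G_T^\Pi\le41c\,\mathcal R$.*

*If $\tau=\min\{\frac1{32L},\sqrt{\frac{\Delta}{4LVT}}\}$ and $\eta$ is chosen so that $\chi\le\min\{1,\frac{L\Delta}{TZ}\}$, then*

$$\mathcal R\le32\sqrt{\frac{L\Delta V}{T}}+\frac{257L\Delta}{T}. \tag{10}$$

The local rate can be of order $T^{-1/2}$, as in [12], and $\kappa$ affects only its constant. The algorithm does not need to know $\Pi$ or whether (9) holds. For a separable objective, (9) says that a coordinate with relative rate $\pi$ has curvature at most $L/\pi^2$. Theorems 3 and 4 are proved in Appendix A.

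## 7 Comparison with Baselines

**Earlier guarantees.** In our notation, with step size $\gamma$, the bound for FedMIX-P [8] begins with

$$\frac{\Delta}{a\gamma T}+\frac{L\gamma b^2V}{a}\ \ge\ 2\kappa\sqrt{\frac{L\Delta V}T},$$

under the same smoothness, variance and heterogeneity conditions. Its leading round complexity for $\mathcal G_T\le\varepsilon$ is thus of order $\kappa^2L\Delta V/\varepsilon^2$, whereas (10) gives $L\Delta V/\varepsilon^2$. The analysis in [8] also covers full matrices that change within a round. Our comparison concerns the setting of FedNLR. Compared with the bound claimed in [12], (10) has no width or ratio factors and improves as $E$ grows.

**Separation between algorithms.** On the instance of Theorem 2(a), run FedNRT with the same multipliers and apply part (i). On the instance of Theorem 2(b), run it with multipliers $(b,a)$. Part (ii) applies with $c=1$, because $\ell=\varepsilon/(\kappa\Delta)\le L/\kappa^2$. In both cases $O(L\Delta\sigma^2/(SE\varepsilon^2))$ rounds suffice, which is smaller than (4) by a factor of order $\kappa$.

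**Optimality.** For small $\varepsilon$ and large dimension, every algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^2)$ stochastic gradients to reach $\mathbb E\|\nabla F\|^2\le\varepsilon$ on some $L$-smooth problem with gap $\Delta$ and variance $\sigma^2$ [1]. A run of $T$ rounds uses $SET$ gradients, so the noise term in (10) is optimal. At full participation, (10) has the same order as the bound for FedAvg-M [2], which uses a scalar rate and needs no heterogeneity bound. We do not claim that the client-sampling term is optimal. Methods with per-client control variates can remove it from the leading order [2, 6].

## 8 Conclusion

We determined the exact worst-case limiting error of FedNLR for fixed rates, and gave a bound for its activation rule that is sharp when a widest layer has the largest ratio. Residual tracking removes this error without changing local training. The resulting guarantee is independent of the range of the rates, and becomes stronger when the fast neurons lie in flat directions.

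The results are theoretical, and we have not measured test accuracy. Like the analysis in [12], they assume smooth objectives. The weighted guarantee also requires condition (9). Whether it holds under the weaker curvature bound $L/\pi$, for a method that retains part (i), remains open.

## A Proofs of Theorems 3 and 4

Let $\mathbb E_t$ condition on the history before $\mathcal S_t$ is drawn, and write $\mathbf g_t=\nabla F(\mathbf w_t)$. For the analysis, let all $K$ clients run (1), independently of $\mathcal S_t$. Then

$$P_k^{-1}\frac{\mathbf w_t-\mathbf w_{k,E}}{\eta E}=\nabla F_k(\mathbf w_t)+\boldsymbol\xi_k+\boldsymbol\delta_k,\qquad\boldsymbol\delta_k=\frac1E\sum_{e<E}\big(\nabla F_k(\mathbf w_{k,e})-\nabla F_k(\mathbf w_t)\big). \tag{11}$$

Here $\boldsymbol\xi_k$ is the average of $E$ martingale differences. The $\boldsymbol\xi_k$ are conditionally independent and centered, with $\mathbb E_t\|\boldsymbol\xi_k\|^2\le\sigma^2/E$. Gradients grow at most linearly, so all iterates have finite second moments by induction.

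### A.1 Lemmas

**Lemma 1.** *If $x=Lb\eta E\le1/2$, then $\mathbb E_t\|\boldsymbol\delta_k\|^2\le4x^2\big(\|\nabla F_k(\mathbf w_t)\|^2+\sigma^2/E\big)$.*

*Proof.* Let $A^2=\|\nabla F_k(\mathbf w_t)\|^2+\sigma^2/E$ and $D^2=\max_{e\le E}\mathbb E_t\|\mathbf w_{k,e}-\mathbf w_t\|^2$. The sum of the first $e$ stochastic gradients consists of $e\nabla F_k(\mathbf w_t)$, the noise terms, and $e$ gradient differences. The first two parts together have second moment at most $E^2A^2$. Minkowski's inequality gives $D\le\eta bE(A+LD)$, so $LD\le2xA$. Finally, $\mathbb E_t\|\boldsymbol\delta_k\|^2\le L^2D^2$. □

**Lemma 2 ([16]).** *For $L$-smooth $F$, fixed $\mathbf z,\mathbf v$ and $s\sim\mathrm{Exp}(1)$,*

$$\mathbb E[F(\mathbf z+s\mathbf v)-F(\mathbf z)]=\mathbb E\langle\nabla F(\mathbf z+s\mathbf v),\mathbf v\rangle .$$

*Proof.* Integrate by parts against $e^{-s}$. The boundary term at infinity vanishes because $F$ grows at most quadratically. □

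**Lemma 3.** *Condition (9) implies $\|\Pi\nabla F(\mathbf w_1)\|^2\le2L\Delta$.*

*Proof.* If $F$ is twice continuously differentiable, (9) gives $\|\Pi^{3/2}\nabla^2F\,\Pi^{1/2}\|\le L$. The symmetric matrix $\Pi\nabla^2F\,\Pi$ is similar to this matrix, so its norm is also at most $L$. Hence $\mathbf z\mapsto F(\Pi\mathbf z)$ is $L$-smooth. Mollification preserves (9), so this conclusion extends to general $F$ by taking limits. A gradient step of size $1/L$ on this function, from $\Pi^{-1}\mathbf w_1$, decreases it by at least $\|\Pi\nabla F(\mathbf w_1)\|^2/(2L)$. The decrease is at most $\Delta$. □

### A.2 Proof of Theorem 3

Put $\mathbf v_t=\frac1K\sum_kP_k\nabla F_k(\mathbf w_t)$. Apply (2) to $z=(\partial_iF_k(\mathbf w_t))_k$ and sum over the coordinates $i$. This gives

$$\|\mathbf g_t\|^2\le\langle\nabla F_\lambda(\mathbf w_t),\mathbf v_t\rangle+\bar\nu M^2. \tag{12}$$

Write $\gamma=\eta E$ and $\mathbf w_{t+1}=\mathbf w_t-\gamma\mathbf m_t$. Since $\mathbb E_t\|\mathbf w_{k,e}-\mathbf w_t\|\le\eta b(eM+\sqrt e\,\sigma)$, equation (11) yields

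$$\|\mathbb E_t\mathbf m_t-\mathbf v_t\|\le Lb^2\gamma\Big(\frac M2+\frac\sigma{\sqrt E}\Big).$$

Splitting $\mathbf m_t$ into true gradients along the local paths and noise gives

$$\mathbb E_t\|\mathbf m_t\|^2\le2b^2\Big(M^2+\frac{\sigma^2}{SE}\Big).$$

The function $F_\lambda$ is $\bar\lambda L$-smooth and has gradient norm at most $\bar\lambda M$. Consequently,

$$\mathbb E_tF_\lambda(\mathbf w_{t+1})\le F_\lambda(\mathbf w_t)-\gamma\langle\nabla F_\lambda(\mathbf w_t),\mathbf v_t\rangle+\bar\lambda L\gamma^2b^2W .$$

Summing over $t$ and using (12) proves (7).

For (8), let $p\in[a,b]^K$ and put $q_k=2p_k/(a+b)-1\in[-\rho,\rho]$. Then

$$\bar z^{\,2}-\frac4{a+b}\,\bar z\cdot\overline{pz}=-\bar z^{\,2}-2\bar z\cdot\overline{qz}\le(\overline{qz})^2\le\rho^2\,\overline{z^2}.$$

Thus $\lambda_k=4/(a+b)$, $\nu_k=\rho^2$ is a certificate. With the stated $\eta$, the last two terms of (7) sum to $\frac{8b}{a+b}\sqrt{L\Delta W/T}$. □

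### A.3 Proof of Theorem 4

Define

$$Q_t=\frac aS\sum_{k\in\mathcal S_t}P_k^{-1},\qquad\mathbf n_t=\frac1S\sum_{k\in\mathcal S_t}\big(\nabla F_k(\mathbf w_t)-\mathbf g_t+\boldsymbol\xi_k\big),\qquad\mathbf d_t=\frac1S\sum_{k\in\mathcal S_t}\boldsymbol\delta_k .$$

By (5) and (11),

$$\mathbf r_t=\mathbf g_t+\mathbf n_t+\mathbf d_t-Q_t\mathbf u_t,\qquad\kappa^{-1}I\preceq Q_t\preceq I. \tag{13}$$

The variance formula for sampling without replacement gives $\mathbb E_t\mathbf n_t=0$ and $\mathbb E_t\|\mathbf n_t\|^2\le V$. Since $\chi\le1$, Lemma 1 applies. With Jensen's inequality and Assumption 3, it gives

$$\kappa\,\mathbb E_t\|\mathbf d_t\|^2\le\frac\chi{32}\big(\|\mathbf g_t\|^2+Z\big). \tag{14}$$

**Part (i).** Let $\mathbf z_1=\mathbf w_1$ and $\mathbf z_{t+1}=\mathbf w_t-\tau\mathbf r_t$, so that $\mathbf w_{t+1}=\mathbf z_{t+1}-\tau s_t\mathbf u_{t+1}$. We use the potential

$$\Psi_t=F(\mathbf z_t)+\frac{\|\mathbf u_t\|^2}{2L},$$

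which does not involve the multipliers. Lemma 2, smoothness and (6) give, respectively,

$$\begin{aligned}
\mathbb E[F(\mathbf w_t)-F(\mathbf z_t)]&=-\tau\,\mathbb E\langle\mathbf g_t,\mathbf u_t\rangle,\\
F(\mathbf z_{t+1})-F(\mathbf w_t)&\le-\tau\langle\mathbf g_t,\mathbf r_t\rangle+\tfrac{\tau\beta}2\|\mathbf r_t\|^2,\\
\tfrac1{2L}\big(\|\mathbf u_{t+1}\|^2-\|\mathbf u_t\|^2\big)&=\tau\langle\mathbf u_t,\mathbf r_t\rangle+\tfrac{\tau\beta}2\|\mathbf r_t\|^2 .
\end{aligned}$$

The first line also holds at $t=1$, because $\mathbf u_1=0$. Add these relations and substitute (13). The terms $\langle\mathbf g_t,\mathbf u_t\rangle$ cancel, and $\langle\mathbf u_t-\mathbf g_t,\mathbf n_t\rangle$ has mean zero. Omitting the index $t$ on the right,

$$\frac{\mathbb E[\Psi_{t+1}-\Psi_t]}\tau\le\mathbb E\Big[-\|\mathbf g\|^2-\|\mathbf u\|_Q^2+\langle\mathbf g,Q\mathbf u\rangle+\langle\mathbf u-\mathbf g,\mathbf d\rangle+\beta\|\mathbf r\|^2\Big].$$

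The bounds on $Q$ and the condition $\beta\le1/32$ imply

$$\begin{aligned}
\langle\mathbf g,Q\mathbf u\rangle&\le\tfrac12\|\mathbf g\|^2+\tfrac12\|\mathbf u\|_Q^2,\\
\langle\mathbf u-\mathbf g,\mathbf d\rangle&\le\tfrac14\|\mathbf u\|_Q^2+\tfrac18\|\mathbf g\|^2+(\kappa+2)\|\mathbf d\|^2,\\
\beta\|\mathbf r\|^2&\le\tfrac18\big(\|\mathbf g\|^2+\|\mathbf u\|_Q^2+\|\mathbf d\|^2\big)+4\beta\|\mathbf n\|^2 .
\end{aligned}$$

The total coefficient of $\|\mathbf d\|^2$ is at most $4\kappa$. Using (14) and $\chi\le1$, we obtain

$$\frac{\mathbb E[\Psi_{t+1}-\Psi_t]}\tau\le-\frac18\mathbb E\big[\|\mathbf g_t\|^2+\|\mathbf u_t\|_{Q_t}^2\big]+4\beta V+\frac{\chi Z}8 .$$

Now $\Psi_1=F(\mathbf w_1)$ and $\Psi_t\ge\inf F$. Thus, for every $N$,

$$\sum_{t=1}^N\mathbb E\big[\|\mathbf g_t\|^2+\|\mathbf u_t\|_{Q_t}^2\big]\le\frac{8\Delta}\tau+N(32\beta V+\chi Z). \tag{15}$$

Taking $N=T$ proves (i).

**Part (ii).** Put $\Gamma=\Pi^{-1}$ and $\bar Q_t=\mathbb E_tQ_t=aH_t^{-1}$. The hypothesis gives $\Gamma/c\preceq\bar Q_t\preceq\Gamma$ and $I\preceq\Pi\preceq\kappa I$. For a random sequence, write

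$$[\mathbf x_t]_A=\Big(\frac1T\sum_{t=1}^T\mathbb E\|\mathbf x_t\|_A^2\Big)^{1/2}.$$

Apply (15) with $N=T$ and, continuing the run for one round, with $N=T+1$. Since $s_t$ is independent of $\mathbf u_{t+1}$ and $\mathbb Es_t^2=2$, these bounds and (14) give

$$[\mathbf u_t]_\Gamma^2\le c\mathcal R,\qquad[s_t\mathbf u_{t+1}]_\Gamma^2\le4c\mathcal R,\qquad[\mathbf d_t]_\Pi^2\le\mathcal R/16. \tag{16}$$

It remains to show that $\mathbf u_t$ tracks $\Pi\mathbf g_t$. Let $\tilde{\mathbf w}_t=\mathbf w_t+\mathbf u_t/L$ and $\tilde{\mathbf g}_t=\nabla F(\tilde{\mathbf w}_t)$. By (6), $\tilde{\mathbf w}_{t+1}-\tilde{\mathbf w}_t=-\tau s_t\mathbf u_{t+1}$. Condition (9) and $\Pi\succeq I$ yield

$$\|\tilde{\mathbf g}_t-\mathbf g_t\|_\Pi\le\|\mathbf u_t\|_\Gamma,\qquad\|\Pi(\tilde{\mathbf g}_{t+1}-\tilde{\mathbf g}_t)\|_\Pi\le\beta s_t\|\mathbf u_{t+1}\|_\Gamma. \tag{17}$$

Define $\mathbf y_t=\Pi\tilde{\mathbf g}_t-\mathbf u_t$ and $\mathbf n_t'=\mathbf n_t-(Q_t-\bar Q_t)\mathbf u_t$. Then $\mathbb E_t\mathbf n_t'=0$. Also $\mathbb E\|(Q_t-\bar Q_t)\mathbf u_t\|^2\le\mathbb E\|\mathbf u_t\|_{Q_t}^2$, so $[\mathbf n_t']_I^2\le2V+2\mathcal R$. Equations (6) and (13) give

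$$\mathbf y_{t+1}=(I-\beta\Gamma)\mathbf y_t-\beta\mathbf n_t'+\beta\mathbf e_t,$$

where

$$\mathbf e_t=\beta^{-1}\Pi(\tilde{\mathbf g}_{t+1}-\tilde{\mathbf g}_t)+(\tilde{\mathbf g}_t-\mathbf g_t)-(\Gamma-\bar Q_t)\mathbf u_t-\mathbf d_t .$$

All matrices here are diagonal, so $\|(\Gamma-\bar Q_t)\mathbf u_t\|_\Pi\le\|\mathbf u_t\|_\Gamma$. Minkowski's inequality, (16) and (17) now give $[\mathbf e_t]_\Pi\le\frac{17}4\sqrt{c\mathcal R}$.

In coordinate $i$, apply $(A+B)^2\le A^2/(1-\alpha)+B^2/\alpha$ with $\alpha=\beta\Gamma_{ii}\le1/32$ and $B=\beta e_{t,i}$. Since $\mathbf n_t'$ is conditionally centered,

$$\mathbb E\|\mathbf y_{t+1}\|^2\le\mathbb E\big[\|\mathbf y_t\|^2-\beta\|\mathbf y_t\|_\Gamma^2+2\beta^2\|\mathbf n_t'\|^2+\beta\|\mathbf e_t\|_\Pi^2\big].$$

Lemma 3 gives $\|\mathbf y_1\|^2\le2L\Delta$. Summing over $t$,

$$[\mathbf y_t]_\Gamma^2\le\frac{2\Delta}{\tau T}+4\beta V+4\beta\mathcal R+\frac{289}{16}c\mathcal R\le\Big(\frac14+\frac18+\frac18+\frac{289}{16}\Big)c\mathcal R\le19c\mathcal R .$$

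Finally, $\mathbf g_t=\Gamma\mathbf y_t+\Gamma\mathbf u_t+(\mathbf g_t-\tilde{\mathbf g}_t)$. Hence

$$\mathcal G_T^\Pi\le\big([\mathbf y_t]_\Gamma+2[\mathbf u_t]_\Gamma\big)^2\le(\sqrt{19}+2)^2c\mathcal R\le41c\mathcal R .$$

**Choice of parameters.** For the stated $\tau$ and $\eta$,

$$\frac{8\Delta}{\tau T}\le\frac{256L\Delta}T+16\sqrt{\frac{L\Delta V}T},\qquad32L\tau V\le16\sqrt{\frac{L\Delta V}T},\qquad\chi Z\le\frac{L\Delta}T .$$

Adding these inequalities proves (10). □
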